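\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mydefinition}{Definition}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myexample}{Example}
\newcommand{\myqed}{\mbox{$\diamond$}}
\newenvironment{myproof}{\par\noindent\emph{Proof.}\ }{\hfill\myqed\par\medskip}

\begin{document}
\title{EFX and Pareto Optimal Division of Mixed Manna with Personalized Tertiary Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{EFX and PO with Personalized Tertiary Utilities}
\institute{}
\maketitle

\begin{abstract}
We study fair division of indivisible mixed manna among agents with additive utilities. Aleksandrov and Walsh proved that an allocation which is envy-free up to any non-zero valued item (EFX) and Pareto optimal (PO) exists if all utilities lie in $\{-\alpha,0,\alpha\}$, and later if they lie in one common set $\{-\alpha,0,\beta\}$. We prove that such an allocation exists even if each agent $a$ has their own set $\{-\alpha_a,0,\beta_a\}$, for any number of agents and any pattern of likes and dislikes. For this domain, we also give a polynomial-time algorithm whose output is PO and envy-free up to some item (EF1), and is EFX whenever $\alpha_a\leq\beta_a$ for every agent. By comparison, if $\alpha_a>\beta_a$ for every agent, then finding an EFX and PO allocation is NP-hard, although one always exists.
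\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{mixed manna} is a set of indivisible items, each of which an agent may like, dislike or be indifferent to. We would like to divide it so that the outcome is both fair and efficient. A strong fairness requirement is EFX (i.e.\ an agent's envy disappears once they drop any item they dislike, and also once the envied agent drops any item they like). The usual efficiency requirement is PO (i.e.\ nobody can gain unless somebody loses). With general additive utilities, even EFX alone may be unattainable \cite{hosseini2023}. The question is therefore for which utilities the two can be guaranteed together.

Aleksandrov and Walsh \cite{aw2019} gave such a guarantee for \emph{tertiary} utilities, which come from $\{-\alpha,0,\alpha\}$. They later extended it to a common set $\{-\alpha,0,\beta\}$, and to problems where all agents who like an item value it equally and all agents value each commonly disliked item equally \cite{aw2020}. In all of these domains, the agents agree on how many goods make up for a bad. This makes efficiency easy. An allocation is PO as soon as each item goes to an agent who values it most, and this leaves enough freedom to obtain EFX.

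In practice, agents seldom agree on this rate. One volunteer may accept three unpleasant shifts in return for one shift they enjoy, whereas another would not accept even one. The two can then both gain by trading goods along with bads, and a fair allocation must leave no such trade open. Davidiuk, Dementiev and Ignatiev \cite{ddi2026} recently handled personal rates in the case of one type of goods and one type of bads, where all agents like exactly the same items.

We remove both restrictions at once. In our domain, each agent has their own rate \emph{and} their own sets of liked, neutral and disliked items. We call such utilities \emph{personalized tertiary}, and we prove that they always admit an EFX and PO allocation.

\section{Our results}\label{sec:results}

In all of our results, utilities are additive and agent $a$ values each item with $-\alpha_a$, $0$ or $\beta_a$, where $\alpha_a,\beta_a>0$.

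\begin{itemize}
\item \emph{Arbitrary $\alpha_a$ and $\beta_a$}: An EFX and PO allocation always exists (Theorem~\ref{thm:exist}). This is our main result. The usual welfare objectives do not deliver it (Examples~\ref{exp:one} and~\ref{exp:two}), so we apply the leximin rule on a new, non-linear scale. The rule takes polynomial time if the number of agents, or of types of goods, is fixed (Corollary~\ref{cor:types}).\\
\item \emph{Light bads} ($\alpha_a\leq\beta_a$ for each $a$): An EFX and PO allocation can be computed in polynomial time. The same algorithm returns an EF1 and PO allocation for arbitrary $\alpha_a$ and $\beta_a$ (Theorem~\ref{thm:alg}).\\
\item \emph{Heavy bads} ($\alpha_a>\beta_a$ for each $a$): Computing an EFX and PO allocation is NP-hard (Theorem~\ref{thm:hard}). Hence, no polynomial-time algorithm achieves the guarantee of Theorem~\ref{thm:exist} on the whole domain, unless $\mathrm{P}=\mathrm{NP}$.
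\end{itemize}

The EFX and PO guarantee of \cite[Theorem 1]{aw2019}, including polynomial running time, is the special case of Theorem~\ref{thm:alg} in which $\alpha_a=\beta_a=\alpha$ for each $a$.

\section{Related work}\label{sec:work}

One line of work concerns EFX and PO for mixed manna. Aziz et al.\ \cite{aziz2019} adapted EF1 and EFX to this model. Tertiary utilities were treated in \cite{aw2019} and by Aziz and Rey \cite{azizrey2020}. Common values for liked items and for pure bads were treated in \cite{aw2020} and, for a weaker version of EFX, by Livanos, Mehta and Murhekar \cite{livanos2022}. Theorem~\ref{thm:exist} contains the existence results for $\{-\alpha,0,\beta\}$ from \cite{aw2020} and for one type of goods and one type of bads from \cite{ddi2026}. The algorithms in these two papers remain faster than ours on their own domains, where they also handle heavy bads. Domains in which the common values vary from item to item are incomparable with ours. Teh \cite{teh2026} studied maximin shares for utilities from $\{-\alpha_a,0,\alpha_a\}$, which are tertiary up to scaling.

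A second line concerns only goods or only bads. EFX and PO are incompatible for general positive utilities \cite{mahabadi2026}, but compatible for two types of positively valued goods \cite{ddis2026} and, more generally, when each agent uses two positive values \cite{di2026}. He and Tao \cite{hetao2026} showed that they are incompatible for bads with two negative values. Consequently, Theorem~\ref{thm:exist} would be false if agents could use a second negative value on pure bads.

A third line concerns computation. Cousins, Viswanathan and Zick \cite{cousins2023} compute leximin allocations for values from $\{-1,0,c\}$ with a common positive integer $c$. For other common pairs of a negative and a positive value, maximizing the minimum utility can be NP-hard \cite{fitzsimmons2024}. It is also NP-hard to decide whether an EFX and PO allocation of goods exists \cite{garg2023}. Theorem~\ref{thm:hard} is of a different kind. It has no objective to optimize and no existence question to decide.

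We use several known ideas. Plaut and Roughgarden \cite{plaut2020} obtained EFX and PO from the leximin rule. Comparing agents through reference bundles goes back to Pazner and Schmeidler \cite{pazner1978}. Our algorithm deals out goods with augmenting paths, as in Yankee Swap \cite{viswanathan2023}, and then gives each bad to a best-off agent, as in \cite{aw2019}. It certifies PO by keeping certain agents' items of one kind worth less than a single item of the other kind, as in \cite{ddi2026,ddis2026,di2026}. Stopping just before such a certificate fails is also the strategy of \cite{ddi2026} for two types of bads.

\section{Model}\label{sec:model}

There are agents $[n]=\{1,\ldots,n\}$ and indivisible items $[m]=\{1,\ldots,m\}$. Agent $a$ has utility $u_a(o)\in\mathbb{R}$ for item $o$, and $u_a(M)=\sum_{o\in M}u_a(o)$ for $M\subseteq[m]$. Agent $a$ \emph{likes} $o$ if $u_a(o)>0$. As in \cite{aw2019}, an item is a \emph{mixed good} if some agent likes it, a \emph{pure bad} if all agents value it negatively, and a \emph{dummy bad} otherwise. These items form the sets $[m]^+$, $[m]^-$ and $[m]^0$, and we let $m^+=|[m]^+|$ and $m^-=|[m]^-|$. An \emph{allocation} $A=(A_1,\ldots,A_n)$ is a partition of all items into possibly empty bundles.

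\begin{mydefinition}
Utilities are \emph{personalized tertiary} if, for each $a\in[n]$, there are reals $\alpha_a,\beta_a>0$ such that $u_a(o)\in\{-\alpha_a,0,\beta_a\}$ for each $o\in[m]$. The \emph{rate} of agent $a$ is $r_a=\beta_a/\alpha_a$.
\end{mydefinition}

In statements about running time, the utilities are rational and the items are listed one by one.

An allocation is \emph{non-wasteful} if each mixed good is held by an agent who likes it and each dummy bad is held by an agent who values it with zero. Moving a misplaced item to such an agent helps somebody and hurts nobody. Given a non-wasteful $A$, let $g_a$ and $c_a$ be the numbers of mixed goods and of pure bads in $A_a$, and let $h_{ab}\leq g_b$ be the number of items in $A_b$ that $a$ likes. The only items in $A_a$ that $a$ values negatively are pure bads, and
\begin{equation}\label{eq:basic}
u_a(A_a)=\beta_a g_a-\alpha_a c_a,\qquad u_a(A_b)\leq\beta_a h_{ab}-\alpha_a c_b .
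\end{equation}

\section{Axiomatic properties}\label{sec:prel}

We now recall the fairness, efficiency and welfare concepts that we need.

\subsection{Envy-freeness}

We use the same definitions as \cite{aw2019}. In particular, EFX imposes both of its conditions.

\begin{mydefinition}$(${\em EF1}$)$
An allocation $A$ is \emph{EF1} if, whenever $u_a(A_a)<u_a(A_b)$, some $o\in A_a\cup A_b$ satisfies $u_a(A_a\setminus\{o\})\geq u_a(A_b\setminus\{o\})$.
\end{mydefinition}

\begin{mydefinition}$(${\em EFX}$)$
An allocation $A$ is \emph{EFX} if, for all $a,b\in[n]$,
\begin{enumerate}
\item $u_a(A_a\setminus\{o\})\geq u_a(A_b)$ for each $o\in A_a$ with $u_a(o)<0$, and
\item $u_a(A_a)\geq u_a(A_b\setminus\{o\})$ for each $o\in A_b$ with $u_a(o)>0$.
\end{enumerate}
\end{mydefinition}

\subsection{Pareto optimality}

\begin{mydefinition}$(${\em PO}$)$
An allocation $B$ \emph{Pareto improves} $A$ if $u_a(B_a)\geq u_a(A_a)$ for each $a\in[n]$, with at least one strict inequality. An allocation is \emph{PO} if no allocation Pareto improves it.
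\end{mydefinition}

Each PO allocation is non-wasteful. Multiplying an agent's utilities by a positive constant affects none of EF1, EFX and PO.

\subsection{Welfare optimality}\label{subsec:wel}

For each agent $a$, let $f_a$ be a strictly increasing map from $\mathbb{R}$ to one common totally ordered set. We call $f_a(u_a(A_a))$ the \emph{score} of $a$ in $A$.

\begin{mydefinition}$(${\em $f$-leximin}$)$
An allocation is \emph{$f$-leximin} if its list of scores, sorted in non-decreasing order, is lexicographically largest among all allocations.
\end{mydefinition}

Such an allocation exists because there are finitely many allocations. It is PO because each $f_a$ is strictly increasing. Moreover, two agents cannot redivide their items so that the smaller of their two scores strictly increases, since this would make the sorted list larger.

\section{Personalized tertiary additive utilities}\label{sec:pers}

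We start with arbitrary rates. The tertiary algorithms of \cite{aw2019} first divide the mixed goods so as to maximize the Nash welfare (i.e.\ the product of the utilities), and then add the bads. Example~\ref{exp:one} shows that, with personal rates, the first step can already be fatal.

\begin{myexample}\label{exp:one}
Consider the following problem with $2$ agents and $4$ items.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
agent & good 1 & good 2 & pure bad 3 & pure bad 4\\ \hline
1 & $3$ & $3$ & $-1$ & $-1$\\
2 & $1$ & $1$ & $-1$ & $-1$\\ \hline
\end{tabular}
\end{center}
Suppose that each agent gets one good. An agent who gets both bads is still envious after dropping one. If each agent gets one bad, the utilities are $(2,0)$, and giving everything to agent 1 improves them to $(4,0)$. So, no EFX and PO allocation splits the goods evenly.

Furthermore, both utilities are positive only when agent 1 gets one good and both bads. Thus, maximizing the minimum utility violates EFX, however the two utility functions are scaled.\hfill\myqed
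\end{myexample}

The EFX and PO allocations in \cite{aw2019,aw2020,livanos2022} are PO because they maximize the sum of the utilities. By Example~\ref{exp:two}, this argument is not available to us, even with weights.

\begin{myexample}\label{exp:two}
Let us change the utilities as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
agent & good 1 & good 2 & pure bad 3 & pure bad 4\\ \hline
1 & $1$ & $1$ & $-3$ & $-3$\\
2 & $1$ & $1$ & $-4$ & $-4$\\ \hline
\end{tabular}
\end{center}
Condition 1 of EFX forces one bad on each agent. Condition 2 then forces one good on each agent. Such an allocation maximizes $w_1u_1(A_1)+w_2u_2(A_2)$ only if $w_1=w_2$ and $3w_1=4w_2$, which is impossible for positive weights.\hfill\myqed
\end{myexample}

\subsection{A common scale}\label{subsec:scale}

Until the end of Section~\ref{sec:light}, we scale utilities so that $\alpha_a=1$ and $\beta_a=r_a$. Agent $a$ then values $h$ liked items and $c$ pure bads with $r_ah-c$.

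We express each utility through a reference bundle with $p$ goods and $q$ bads. For a non-negative utility, we take a whole number of goods, together with a possibly fractional amount of bads that is worth less than one good. For a negative utility, goods and bads swap roles. Formally, the \emph{level} of utility $x$ for agent $a$ is
\[
\psi_a(x)=\begin{cases}
(p,-q) & \text{if } x=r_ap-q\geq 0 \text{ with } p\in\mathbb{Z} \text{ and } 0\leq q<r_a,\\
(-q,p) & \text{if } x=r_ap-q<0 \text{ with } q\in\mathbb{Z} \text{ and } 0\leq p<1/r_a.
\end{cases}
\]
These representations are unique. The first coordinate is $\lceil x/r_a\rceil\geq 0$ in the first case and $\lfloor x\rfloor\leq -1$ in the second. We order pairs lexicographically, so $\psi_a$ is strictly increasing.

Agent $a$ is indifferent between $p$ goods and $p+1$ goods with $r_a$ bads. Our rule uses the latter description. Thus, we let
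\[
\varphi_a(x)=\begin{cases}
(p+1,-r_a) & \text{if } x=r_ap \text{ for an integer } p\geq 0,\\
\psi_a(x) & \text{otherwise.}
\end{cases}
\]
If $p\geq0$ is an integer and $y>r_ap$, then $\psi_a(y)$ has first coordinate at least $p+1$ and second coordinate greater than $-r_a$. Therefore,
\begin{equation}\label{eq:mono}
x<y\quad\Longrightarrow\quad\psi_a(x)\leq\varphi_a(x)<\psi_a(y)\leq\varphi_a(y).
\end{equation}
In particular, $\varphi_a$ is strictly increasing as well. Our first lemma compares the levels of two agents for the same bundle.

\begin{mylemma}\label{lem:compare}
Let $a,b\in[n]$ and let $h,c\geq 0$ be integers. If $r_a\leq r_b$, or $h=0$, or $c<r_b$, then $\psi_a(r_ah-c)\leq\psi_b(r_bh-c)$.
\end{mylemma}

\begin{myproof}
If $h=0$, both levels are $(-c,0)$. If $h\geq1$ and $c<r_b<r_a$, both are $(h,-c)$. It remains to consider $r_a\leq r_b$, in which case $r_ah-c\leq r_bh-c$. The claim is clear if only the first of these two utilities is negative.

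If both are non-negative, the level for rate $r\in\{r_a,r_b\}$ is $(h-d,rd-c)$ with $d=\lfloor c/r\rfloor$. If both are negative, it is $(d-c,h-d/r)$ with $d=\lfloor rh\rfloor$. In either case, the first coordinate is non-decreasing in $r$. If it is the same for both rates, then so is $d$, and for fixed $d\geq 0$ the second coordinate is non-decreasing in $r$.
\end{myproof}

The difficulty is that $b$ may have the lower rate and hold many bads. Agent $a$ may then envy a bundle that has a very low level for $b$. The next lemma is the key step. It says that $b$ can always reach the level that $a$ assigns to a bundle by keeping a suitable \emph{part} of it, and that $a$ values this part at most slightly more than the whole.

\begin{mylemma}\label{lem:part}
Let $a,b\in[n]$, let $h,c\geq0$ be integers, and let $z=r_ah-c$. There are integers $0\leq h'\leq h$ and $0\leq c'\leq c$ such that
\[
r_ah'-c'-z<\min\{1,r_a\}\qquad\text{and}\qquad\varphi_b(r_bh'-c')\geq\psi_a(z).
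\]
\end{mylemma}

\begin{myproof}
We call $r_ah'-c'-z$ the \emph{excess}, and recall that $\varphi_b\geq\psi_b$. If $r_a\leq r_b$, then $(h',c')=(h,c)$ works by Lemma~\ref{lem:compare}. So, let $r_a>r_b$.

\emph{Case 1}: $z\geq0$. Write $\psi_a(z)=(p,-q)$. Then $p=\lceil z/r_a\rceil\leq h$ and $q=c-r_a(h-p)\leq c$. Also, $p=0$ implies $q=0$.

If $q<r_b$, take $(h',c')=(p,\lfloor q\rfloor)$. The excess is $q-\lfloor q\rfloor$, which is less than $1$ and at most $q<r_a$. We have $r_bp-\lfloor q\rfloor\geq0$, and the level of this utility for $b$ is $(p,-\lfloor q\rfloor)\geq(p,-q)$.

If $q\geq r_b$, then $p\geq1$ and we take $(h',c')=(p-1,0)$. The excess is $q-r_a<0$. Moreover, $\varphi_b(r_b(p-1))=(p,-r_b)\geq(p,-q)$.

\emph{Case 2}: $z<0$. Write $\psi_a(z)=(-q,p)$. Then $1\leq q=-\lfloor z\rfloor\leq c$ and $p=h-(c-q)/r_a\leq h$, so that $\lceil p\rceil\leq h$.

If $r_a\lceil p\rceil<1$, take $(h',c')=(\lceil p\rceil,q)$. The excess is $r_a(\lceil p\rceil-p)$, which is less than both $r_a$ and $1$. As $r_b\lceil p\rceil<1$, we get $\psi_b(r_b\lceil p\rceil-q)=(-q,\lceil p\rceil)\geq(-q,p)$.

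If $r_a\lceil p\rceil\geq1$, then $p>0$ and we take $(h',c')=(0,q-1)$. The excess is $1-r_ap$, which is less than $1$ and at most $r_a(\lceil p\rceil-p)<r_a$. Finally, $\psi_b(1-q)=(1-q,0)>(-q,p)$.
\end{myproof}

\subsection{Rule for EFX and PO}\label{subsec:rule}

We are ready for our main result.

\begin{mytheorem}\label{thm:exist}
With personalized tertiary additive utilities, each $\varphi$-leximin allocation is EFX and PO. In particular, an EFX and PO allocation always exists.
\end{mytheorem}

\begin{myproof}
Let $A$ be $\varphi$-leximin. It is PO and hence non-wasteful. Suppose that EFX fails for agent $a$ towards agent $b$, in which case $a\neq b$.

\emph{Step 1. A bundle that $a$ envies}: If condition 1 fails, then $c_a\geq1$ and we let $(h,c)=(h_{ab},c_b+1)$. Otherwise, condition 2 fails. Then $h_{ab}\geq1$ and we let $(h,c)=(h_{ab}-1,c_b)$. In both cases, $0\leq h\leq h_{ab}$ and $0\leq c\leq c_a+c_b$. By \eqref{eq:basic}, the number $z=r_ah-c$ satisfies
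\begin{equation}\label{eq:z}
u_a(A_a)<z\qquad\text{and}\qquad z+\min\{1,r_a\}\leq r_ah_{ab}-c_b.
\end{equation}

\emph{Step 2. A new allocation}: Take $h'$ and $c'$ from Lemma~\ref{lem:part}. Agent $b$ keeps $h'$ of the $h_{ab}$ items in $A_b$ that $a$ likes, and gives the other $h_{ab}-h'$ to $a$. Of the $c_a+c_b$ pure bads of the two agents, $b$ takes $c'$ and $a$ takes the rest. No other item moves. Call the result $B$.

\emph{Step 3. The new scores}: By Lemma~\ref{lem:part} and \eqref{eq:z},
\[
u_a(B_a)-u_a(A_a)=(r_ah_{ab}-c_b)-(r_ah'-c')>0 .
\]
As $A$ is non-wasteful, $b$ likes the $h'$ items they keep and values no item of $B_b$ negatively, apart from the $c'$ pure bads. So, $u_b(B_b)\geq r_bh'-c'$. Lemma~\ref{lem:part}, \eqref{eq:mono} and \eqref{eq:z} now give
\[
\varphi_b(u_b(B_b))\geq\psi_a(z)>\varphi_a(u_a(A_a)).
\]
Both agents thus score strictly more in $B$ than $a$ does in $A$. The smaller of their two scores has increased, which contradicts the choice of $A$.
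\end{myproof}

Say that two mixed goods have the same \emph{type} if the same agents like them. The mixed setting of \cite{ddi2026} has one type, and each problem has fewer than $2^n$ types.

\begin{mycorollary}\label{cor:types}
With personalized tertiary additive utilities and a fixed number of types of mixed goods (e.g.\ a fixed number of agents), an EFX and PO allocation can be computed in polynomial time.
\end{mycorollary}

\begin{myproof}
Let there be $k$ types. Give each dummy bad to an agent who values it with zero. A set of the other items is described by one of at most $(m+1)^{k+1}$ vectors of counts. For each such vector and each $i\in[n]$, we store a non-wasteful division of these items among agents $1,\ldots,i$ with the largest sorted list of $\varphi$-scores, if there is any. Inserting the same score into two sorted lists preserves their lexicographic order. Hence, each entry for $i$ is found from the entries for $i-1$ by trying all vectors of counts for agent $i$. The entry for $n$ and all items is $\varphi$-leximin.
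\end{myproof}

\section{Utilities with light bads}\label{sec:light}

We turn to computation with unrestricted numbers of agents and types. Our algorithm accepts arbitrary rates, and it guarantees EFX when all rates are at least $1$. We number the agents so that $r_1\geq\cdots\geq r_n$.

\subsection{Algorithm for EFX and PO}

Fairness suggests dealing out the goods in a round-robin fashion. Efficiency suggests giving them to the agents with high rates, who can absorb many bads in return. Algorithm~\ref{alg:main} moves from the first policy to the second one turn at a time, and stops as soon as it can certify PO.

A \emph{slot} is a pair $(a,t)\in[n]\times[m]$, standing for the $t$-th good of agent $a$. For $s\in\{0,\ldots,nm\}$, we define an order $\sigma^s$ of all slots. It begins with the first $s$ slots of the round-robin order
\[
(1,1),(2,1),\ldots,(n,1),(1,2),(2,2),\ldots,(n,m).
\]
We call these slots \emph{early}, and let $d^s_a$ be the number of early slots of agent $a$. The remaining slots are \emph{late}. They follow in increasing order of $a$ and, for equal $a$, of $t$.

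A set of slots is \emph{matchable} if its slots can receive distinct items so that each slot $(a,t)$ receives an item that $a$ likes. Run $s$ of the algorithm fills slots greedily in the order $\sigma^s$. It then gives each pure bad to an agent with the currently highest level. We say that the resulting allocation $A^s$ is \emph{safe} if
\[
c_a<r_a\quad\text{for each agent $a$ with }1\leq g_a\leq d_a^s .
\]
The allocation $A^0$ is safe because it has no early slots. So, the algorithm always returns an allocation.

\begin{algorithm}
\caption{Level-Max-Tertiary($[n],[m],(u_a(o))_{n\times m}$)}\label{alg:main}
\begin{algorithmic}[1]
\For{$s\gets nm,nm-1,\ldots,0$}\Comment{$r_1\geq\cdots\geq r_n$}
\State $F\gets\emptyset$
\For{each slot $e$ in the order $\sigma^s$}
\If{$F\cup\{e\}$ is matchable} $F\gets F\cup\{e\}$ \EndIf
\EndFor
\State $A^s\gets$ the division of $[m]^+$ given by a matching of $F$
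\For{$o\in[m]^0$}
\State add $o$ to $A^s_a$ for an agent $a$ with $u_a(o)=0$
\EndFor
\For{$o\in[m]^-$}
\State add $o$ to $A^s_a$ for an agent $a$ maximizing $\psi_a(u_a(A^s_a))$
\EndFor
\If{$A^s$ is safe} \Return $A^s$ \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The matchable sets are the independent sets of a transversal matroid \cite{edmonds1965}. Its rank is $m^+$, as each mixed good is liked by an agent with $m$ slots. The final set $F$ is a basis, so all mixed goods are allocated and $A^s$ is non-wasteful. As in any matroid, the greedy scan selects a slot if and only if the slot is not spanned by the set of all slots before it. The slots of one agent are interchangeable and appear in increasing order of $t$. Hence, the selected slots of $a$ are $(a,1),\ldots,(a,g_a)$.

We say that $a$ \emph{reaches} $b\neq a$ if there are distinct agents $a=a_0,a_1,\ldots,a_l=b$, each of whom except the last likes an item held by the next.

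\begin{mylemma}\label{lem:reach}
If $a$ reaches $b$ in $A^s$, then slot $(b,g_b)$ precedes slot $(a,g_a+1)$ in $\sigma^s$. If also $a<b$, then $1\leq g_b\leq d_b^s$.
\end{mylemma}

\begin{myproof}
Both slots exist, as $b$ holds a mixed good. Let each agent on the path take a liked item from the next one. This shows that $F$ stays matchable when $(b,g_b)$ is replaced by $(a,g_a+1)$. If $(a,g_a+1)$ came first, then the scan would have selected it, which it did not.

Now let $a<b$. If $(b,g_b)$ were late, then so would be $(a,g_a+1)$, which comes after it. But the late slots of $a$ precede those of $b$. So, $(b,g_b)$ is early.
\end{myproof}

We also need to know that consecutive runs differ little in their goods.

\begin{mylemma}\label{lem:step}
Let $s<nm$ and let $(k,p)$ be slot number $s+1$ of the round-robin order. Let $g$ and $g'$ count the mixed goods in $A^s$ and $A^{s+1}$. Then $g_i\leq g'_i$ for each agent $i$, except for at most one agent $j$. This agent satisfies $j<k$ and $g_j=g'_j+1$.
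\end{mylemma}

\begin{myproof}
Let $F$ and $F'$ be the selected slots in runs $s$ and $s+1$. The order $\sigma^{s+1}$ arises from $\sigma^s$ by moving $(k,p)$ in front of the set $J$ of late slots of agents $1,\ldots,k-1$. A slot outside $J\cup\{(k,p)\}$ keeps its set of predecessors, so it is in both or neither of $F$ and $F'$. A slot in $J$ gains a predecessor, so it is in $F$ if it is in $F'$. The slot $(k,p)$ only loses predecessors, so it is in $F'$ if it is in $F$. Thus, $F'\setminus F\subseteq\{(k,p)\}$ and $F\setminus F'\subseteq J$. As $|F|=|F'|$, the latter difference has at most one slot.
\end{myproof}

\begin{mytheorem}\label{thm:alg}
With personalized tertiary additive utilities, the {\sc Level-Max-Tertiary} algorithm returns an EF1 and PO allocation in polynomial time. If $\alpha_a\leq\beta_a$ for each $a\in[n]$, then this allocation is EFX and PO.
\end{mytheorem}

\begin{myproof}
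There are at most $nm+1$ runs. Each solves $O(nm)$ bipartite matching problems and compares $O(nm)$ levels, so the running time is polynomial. Let $A=A^s$ be the returned allocation and write $d_a=d_a^s$.

\medskip
\emph{Step 1. Pareto optimality}: Suppose that $B$ Pareto improves $A$. We may assume that $B$ is non-wasteful. Let $\hat g_a$ be the number of mixed goods in $B_a$. If $1\leq g_b\leq d_b$, then safety gives $r_b\hat g_b\geq u_b(B_b)\geq r_bg_b-c_b>r_b(g_b-1)$. Hence, $\hat g_b\geq g_b$ for each such $b$.

Fix $i\in[n]$. Let $R$ consist of agents $1,\ldots,i$ and all agents that they reach in $A$. Each item liked by a member of $R$ is held by a member of $R$ in $A$. Therefore, $\sum_{a\in R}\hat g_a\leq\sum_{a\in R}g_a$. By Lemma~\ref{lem:reach}, each $b\in R$ with $b>i$ has $1\leq g_b\leq d_b$, and so $\hat g_b\geq g_b$. It follows that $\sum_{a\leq i}(\hat g_a-g_a)\leq0$. Both allocations distribute $m^-$ pure bads. With $r_{n+1}=0$, we obtain
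\[
\sum_{a\in[n]}\bigl(u_a(B_a)-u_a(A_a)\bigr)=\sum_{a\in[n]}r_a(\hat g_a-g_a)=\sum_{i\in[n]}(r_i-r_{i+1})\sum_{a\leq i}(\hat g_a-g_a)\leq0 .
\]
This is impossible for a Pareto improvement.

\medskip
\emph{Step 2. Agents with a pure bad}: Let $L=\max_{b\in[n]}\psi_b(u_b(A_b))$. We claim that
\begin{equation}\label{eq:view}
\psi_a(u_a(A_b))\leq L\qquad\text{for all }a,b\in[n].
\end{equation}
If $r_a>r_b$ and $h_{ab}\geq1$, then $a<b$ and $a$ reaches $b$. Lemma~\ref{lem:reach} and safety then give $c_b<r_b$. So, Lemma~\ref{lem:compare} applies to $(h_{ab},c_b)$ in every case. Together with \eqref{eq:basic} and $h_{ab}\leq g_b$, it yields $\psi_a(u_a(A_b))\leq\psi_b(r_bh_{ab}-c_b)\leq L$.

An agent had the highest level just before receiving their last pure bad, and levels only fall while pure bads are handed out. Thus,
\begin{equation}\label{eq:last}
\psi_a(u_a(A_a)+1)\geq L\qquad\text{whenever }c_a\geq1.
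\end{equation}
By \eqref{eq:view} and \eqref{eq:last}, each agent $a$ with $c_a\geq1$ has $u_a(A_b)\leq u_a(A_a)+1$ for all $b$.

\medskip
\emph{Step 3. A bound on $L$}: Suppose that $s<nm$, and take $(k,p)$ and $g'$ as in Lemma~\ref{lem:step}. We show that
\begin{equation}\label{eq:L}
L\leq(p+1,-r_k).
\end{equation}
The allocation $A^{s+1}$ is not safe. So, some agent $b$ with $1\leq g'_b\leq d^{s+1}_b$ receives at least $\lceil r_b\rceil$ pure bads in run $s+1$. Let $c'_i$ be the number of pure bads of agent $i$ in that run just before $b$ receives bad number $\lceil r_b\rceil$. Then $\sum_ic'_i\leq m^--1$. At this moment, $b$ has the highest level, which is $(g'_b,1-\lceil r_b\rceil)$. Either $g'_b<p$, or $g'_b=p$ and $b\leq k$, in which case $r_b\geq r_k$. With $\rho=\lceil r_k\rceil-1$, we therefore have
\begin{equation}\label{eq:moment}
\psi_i(r_ig'_i-c'_i)\leq(p,-\rho)\qquad\text{for each }i\in[n].
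\end{equation}

Let $c''$ equal $c'$, except that $c''_j=c'_j+1$ if the exceptional agent $j$ of Lemma~\ref{lem:step} exists. We check that $\psi_i(r_ig_i-c''_i)\leq(p+1,-r_k)$ for each $i$. If $g_i\leq g'_i$, this follows from \eqref{eq:moment}. For agent $j$, we have $r_j\geq r_k>\rho$, so $(p,-\rho)=\psi_j(r_jp-\rho)$. Thus, \eqref{eq:moment} says that $r_jg'_j-c'_j\leq r_jp-\rho$, and
\[
r_jg_j-c''_j\leq r_j(p+1)-(\rho+1)\leq r_j(p+1)-r_k .
\]
The level of this utility has first coordinate at most $p+1$. If it equals $p+1$, then the second coordinate is at most $-r_k$, as required.

If $c''=c$, then we have proved \eqref{eq:L}. Otherwise, $\sum_ic''_i\leq m^-=\sum_ic_i$ implies that $c''_i\leq c_i-1$ for some $i$. By \eqref{eq:last}, we get $L\leq\psi_i(r_ig_i-c_i+1)\leq\psi_i(r_ig_i-c''_i)$, and \eqref{eq:L} follows again.

\medskip
\emph{Step 4. Agents without a pure bad}: Let $c_a=0$ and $b\neq a$. If $h_{ab}=0$, then $u_a(A_b)\leq0\leq u_a(A_a)$. For $h_{ab}\geq1$, we show that $u_a(A_b)\leq r_a(g_a+1)=u_a(A_a)+r_a$.

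If slot $(a,g_a+1)$ is early, then $(b,g_b)$ precedes it in the round-robin order by Lemma~\ref{lem:reach}. So, $g_b\leq g_a+1$, which suffices. If it is late, then $g_a\geq d_a$ and $s<nm$. By \eqref{eq:view} and \eqref{eq:L}, we have $\psi_a(u_a(A_b))\leq(p+1,-r_k)$. For $a<k$, we have $d_a=p$, and the first coordinate gives $u_a(A_b)\leq r_a(p+1)$. For $a\geq k$, we have $d_a=p-1$ and $(p+1,-r_k)\leq(p+1,-r_a)=\varphi_a(r_ap)$, and \eqref{eq:mono} gives $u_a(A_b)\leq r_ap$. In both cases, $u_a(A_b)\leq r_a(d_a+1)\leq r_a(g_a+1)$.

\medskip
\emph{Step 5. EF1 and EFX}: By Step 4, each agent without a pure bad satisfies both conditions of EFX, and envies only bundles that contain an item they like. By Step 2, each other agent has envy at most $1$, which dropping a pure bad removes. So, $A$ is EF1 and satisfies condition 1. If $r_a\geq1$, then an envy of at most $1$ also disappears when any item that $a$ likes is removed from the envied bundle. This gives condition 2 when all rates are at least $1$.
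\end{myproof}

The proofs of Theorems~\ref{thm:exist} and~\ref{thm:alg} never use the size of a negative utility for an item outside $[m]^-$. Both theorems therefore still hold if these particular negative utilities are arbitrary.

\section{Utilities with heavy bads}\label{sec:heavy}

Finally, we consider rates below $1$. If all agents have the same rate, then an EFX and PO allocation can still be found in polynomial time \cite{aw2020}. We show that personal rates make the task hard.

\subsection{Hardness of EFX and PO}

Our reduction has to extract a solution from \emph{every} EFX and PO allocation, although EFX leaves the agents' utilities a lot of freedom. We deal with this by stacking many layers of agents, each of which likes the goods of the layers below. EFX then squeezes the utilities in some layer into a narrow window. In that layer, PO forces a minimum vertex cover.

\begin{mytheorem}\label{thm:hard}
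With personalized tertiary additive utilities, no polynomial-time algorithm always returns an EFX and PO allocation, unless $\mathrm{P}=\mathrm{NP}$. This holds even if each $\beta_a$ is $1$, each $\alpha_a$ is a polynomially bounded integer greater than $1$, and only pure bads have negative utilities.
\end{mytheorem}

\begin{myproof}
We reduce from finding a minimum vertex cover in a simple graph with $N\geq1$ vertices, which is NP-hard \cite{karp1972}. Let
\[
D=11N,\quad T=4D,\quad S=2D^2N,\quad n=T(S+1)+2,\quad U=21n^3,\quad K=DU .
\]

\textbf{Agents}: There are \emph{hubs} $H_0,\ldots,H_T$, an \emph{observer} $w$, and \emph{layers} $0,\ldots,T-1$. For each $q\in[D]$, each layer contains $2D$ copies of the graph, called \emph{$q$-copies}. Each vertex of each copy is an agent. So, a layer has $S$ agents, and there are $n$ agents in total.

Let $\gamma_\ell=K+\ell(2S+1)$. We set $\alpha_a=\gamma_\ell$ for $a=H_\ell$, $\alpha_a=\gamma_\ell+1$ for each $a$ in layer $\ell$, and $\alpha_w=\gamma_T+1$. Each $\beta_a$ is $1$. Thus, $K\leq\alpha_a\leq K+2n\leq2K$ for each $a$. An agent $a$ is \emph{above} $H_\ell$ if $\alpha_a>\gamma_\ell$.

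\textbf{Items}: There are $10n^2$ pure bads. For each hub $H_\ell$, there is a set $P_\ell$ of $6nK$ goods. In a $q$-copy, there are $qU$ \emph{private} goods for each vertex and $11U$ goods for each edge. These are the goods of that copy and of its layer. Let $X_\ell$ consist of $P_0,\ldots,P_\ell$ and the goods of layers $0,\ldots,\ell-1$.

Hub $H_\ell$ likes $X_\ell$. The observer likes $X_T$, which is the set of all goods. An agent in layer $\ell$ likes $X_\ell$, their private goods and the goods of their incident edges in their own copy. All other utilities for goods are $0$. Note that each agent above $H_\ell$ likes all of $X_\ell$.

An agent in a $q$-copy likes at most $qU+K\leq2K$ goods of their layer. Hence, $m^+\leq6n^2K+2nK\leq8n^2K$, and the problem has size polynomial in $N$. Let $A$ be any EFX and PO allocation. It is non-wasteful.

\medskip
\emph{Step 1. Each agent holds at least $n$ bads}: No good has negative utility, so $u_a(A_b)\geq-\alpha_ac_b$. Condition 1 of EFX gives
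\begin{equation}\label{eq:bads}
g_a\geq\alpha_a(c_a-c_b-1)\qquad\text{for all }a,b\in[n],
\end{equation}
where the case $c_a=0$ is trivial. Thus, $c_a\leq c_b+1+g_a/K$. Summing over $a$ yields $10n^2\leq nc_b+n+8n^2$, and so $c_b\geq n$.

\medskip
\emph{Step 2. Each agent above $H_\ell$ holds fewer than $2K$ goods of $X_\ell$}: Otherwise, the agent could pass $\gamma_\ell$ of these goods and one bad to $H_\ell$. The agent would gain and the hub would be indifferent, contradicting PO.

We record three consequences. The observer holds fewer than $2K$ goods. An agent in a $q$-copy holds fewer than $qU+3K$ goods. Hub $H_\ell$ holds at least $4nK$ goods of $P_\ell$, because all other agents who like $P_\ell$ are above $H_\ell$.

\medskip
\emph{Step 3. Fewer than $2K$ goods of layer $\ell$ are held outside layer $\ell$}: Suppose not, and choose $\gamma_{\ell+1}\leq2K$ such goods. Each is held by $H_{\ell+1}$ or by an agent above $H_{\ell+1}$. We make the following changes.
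\begin{enumerate}
\item Each chosen good moves to an agent in layer $\ell$ who likes it. If its former holder is not $H_{\ell+1}$, then $H_{\ell+1}$ gives that holder one good of $P_{\ell+1}$ in its place.
\item Hub $H_{\ell+1}$, who has now lost exactly $\gamma_{\ell+1}$ goods, passes one bad to $H_\ell$.
\item Each of the $S$ agents in layer $\ell$ has so far received at most $\gamma_{\ell+1}\leq2(\gamma_\ell+1)$ goods. Hub $H_\ell$ tops this number up to exactly $2(\gamma_\ell+1)$ with goods of $P_\ell$, and also gives the agent two bads.
\end{enumerate}
The hubs have enough goods and bads by Steps 1 and 2, since $2S\leq n$ and $2S(\gamma_\ell+1)\leq2nK$. Only the utility of $H_\ell$ changes. It increases by
\[
(2S-1)\gamma_\ell-\bigl(2S(\gamma_\ell+1)-\gamma_{\ell+1}\bigr)=\gamma_{\ell+1}-\gamma_\ell-2S=1 .
\]
This contradicts PO.

\medskip
\emph{Step 4. A narrow layer}: Let $y(a)=g_a-Kc_a$. Suppose that $g_b\geq1$ and that $a$ likes all goods in $A_b$. Condition 2 of EFX gives $g_a-\alpha_ac_a\geq g_b-1-\alpha_ac_b$. As $(\alpha_a-K)|c_a-c_b|\leq20n^3\leq U-1$, it follows that
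\begin{equation}\label{eq:chain}
y(b)\leq y(a)+U .
\end{equation}
In particular, $y(H_T)\leq y(w)+U<2K-Kc_w+U$. On the other hand, \eqref{eq:bads} for $a=H_0$ and $b=w$ gives $y(H_0)\geq-Kc_w-K$. Therefore, $y(H_T)-y(H_0)<4K=TU$. We fix an $\ell$ with $y(H_{\ell+1})\leq y(H_\ell)+U$.

An agent $a$ in layer $\ell$ likes all goods held by $H_\ell$, and $H_{\ell+1}$ likes all goods held by $a$. If $g_a\geq1$, two applications of \eqref{eq:chain} yield
\[
y(H_\ell)-U\leq y(a)\leq y(H_\ell)+2U .
\]
Let $Y$ be the multiple of $U$ with $2U\leq y(H_\ell)-Y<3U$. Each such agent then has $U\leq y(a)-Y<5U$.

\medskip
\emph{Step 5. A copy that encodes a vertex cover}: Choose $q\in[D]$ with $qU\equiv Y\pmod K$. Within a layer, the goods of a copy are liked only by agents of that copy. By Step 3, one of the $2D$ many $q$-copies in layer $\ell$ therefore has fewer than $2K/(2D)=U$ of its goods held by outsiders. We fix this copy.

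Each of its agents $a$ satisfies $0\leq(q-1)U<g_a<qU+3K$. As $g_a\equiv y(a)\pmod K$ and $K\geq11U$, Step 4 allows us to write
\[
g_a=qU+e_a+x_aK\qquad\text{with}\qquad U\leq e_a<5U,\quad x_a\in\{0,1,2\}.
\]
Let $W$ be the set of agents of the copy with $x_a\geq1$ or, equivalently, with $g_a\geq qU+K$.

Consider an edge. Its goods and the private goods of its endpoints number $2qU+11U$, and no third agent of the copy likes any of them. So, the endpoints together hold more than $2qU+10U$ goods. Two agents outside $W$ hold fewer than that. Hence, $W$ is a vertex cover.

\medskip
\emph{Step 6. The cover is minimum}: Suppose that $W^*$ is a smaller vertex cover of the copy. Let $x^*_a=1$ for $a\in W^*$ and $x^*_a=0$ for the other agents of the copy. Then $\Delta=\sum_a(x_a-x^*_a)\geq1$. With $\alpha=\gamma_\ell+1$, define
\[
g^*_a=g_a-(x_a-x^*_a)\alpha,\qquad c^*_a=c_a-(x_a-x^*_a).
\]
Agent $a$ is indifferent between $A_a$ and a bundle of $g^*_a$ liked goods and $c^*_a$ bads. We have $c^*_a\geq0$ by Step 1. We also have $g^*_a\geq qU+x^*_aK$, because $x_a(\alpha-K)\leq4n\leq e_a$.

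Pool all items held by the agents of the copy. Give each pooled private good to its vertex, and each pooled edge good of the copy to an endpoint in $W^*$. Here we mean only the goods of this copy, so agent $a$ receives at most $qU+x^*_aK\leq g^*_a$ of them. All other pooled goods lie in $X_\ell$ and are liked by every agent of the copy. Use them to bring each $a$ up to exactly $g^*_a$ goods, and give $a$ exactly $c^*_a$ bads. This leaves $\Delta\alpha$ goods of $X_\ell$ and $\Delta$ bads. Hub $H_\ell$ takes these and gains $\Delta(\alpha-\gamma_\ell)=\Delta>0$, contradicting PO.

\medskip
To finish, given $A$, we form the set $\{a: g_a\geq qU+K\}$ in every $q$-copy of every layer, for every $q$. The smallest of these sets that is a vertex cover is a minimum vertex cover of the graph. This takes polynomial time.
\end{myproof}

\section{Future work}\label{sec:disc}

We mention two directions that our results leave open.

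\subsection{Wider domains}

EFX and PO allocations also exist with identical utilities \cite{aw2019}. A domain containing both these and ours arises if each item $o$ has a common size $v(o)>0$, and agent $a$ values it with $-\alpha_av(o)$, $0$ or $\beta_av(o)$. We do not know whether the guarantee survives there. Lemma~\ref{lem:part} does not carry over, since it trims a bundle in equal steps.

\subsection{Further algorithms}

The reduction in Theorem~\ref{thm:hard} uses many distinct rates, all of them close to zero. Heavy bads may become tractable if the number of distinct rates is fixed, or if the rates are bounded away from zero. The complexity of finding an EFX allocation without PO for arbitrary rates also remains to be settled.

\section{Conclusion}\label{sec:concl}

We considered mixed manna with additive utilities in which each agent $a$ uses their own values $-\alpha_a$, $0$ and $\beta_a$. An EFX and PO allocation always exists in this domain, so the agents need not agree on which items are desirable or on how goods trade against bads. Such disagreement does matter for computation. An EF1 and PO allocation can always be found in polynomial time, and so can an EFX and PO allocation when no agent minds a bad more than they enjoy a good. When every agent does, finding an EFX and PO allocation is NP-hard.

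\begin{thebibliography}{99}

\bibitem{aw2019}
Aleksandrov, M., Walsh, T.: Greedy algorithms for fair division of mixed manna. arXiv:1911.11005 (2019)

\bibitem{aw2020}
Aleksandrov, M., Walsh, T.: Two algorithms for additive and fair division of mixed manna. arXiv:2007.04129 (2020)

\bibitem{aziz2019}
Aziz, H., Caragiannis, I., Igarashi, A., Walsh, T.: Fair allocation of indivisible goods and chores. In: Proceedings of IJCAI 2019, pp.\ 53--59 (2019)

\bibitem{azizrey2020}
Aziz, H., Rey, S.: Almost group envy-free allocation of indivisible goods and chores. arXiv:1907.09279 (2019)

\bibitem{cousins2023}
Cousins, C., Viswanathan, V., Zick, Y.: The good, the bad and the submodular: Fairly allocating mixed manna under order-neutral submodular preferences. arXiv:2307.12516 (2023)

\bibitem{ddi2026}
Davidiuk, V., Dementiev, Y., Ignatiev, A.: EFX and PO allocation exists for two types of chores. arXiv:2612.15762 (2026)

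\bibitem{ddis2026}
Davidiuk, V., Dementiev, Y., Ignatiev, A., Sagunov, D.: EFX and PO allocation exists for two types of goods. arXiv:2601.03438 (2026)

\bibitem{di2026}
Davidiuk, V., Ignatiev, A.: EFX and Pareto optimality for personalized bivalued goods. arXiv:2612.48002

\bibitem{edmonds1965}
Edmonds, J., Fulkerson, D.R.: Transversals and matroid partition. Journal of Research of the National Bureau of Standards 69B, 147--153 (1965)

\bibitem{fitzsimmons2024}
Fitzsimmons, Z., Viswanathan, V., Zick, Y.: On the hardness of fair allocation under ternary valuations. arXiv:2403.00943 (2024)

\bibitem{garg2023}
Garg, J., Murhekar, A.: Computing fair and efficient allocations with few utility values. Theoretical Computer Science 962 (2023)

\bibitem{hetao2026}
He, W., Tao, B.: EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence. arXiv:2606.08872 (2026)

\bibitem{hosseini2023}
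Hosseini, H., Sikdar, S., Vaish, R., Xia, L.: Fairly dividing mixtures of goods and chores under lexicographic preferences. arXiv:2203.07279 (2022)

\bibitem{karp1972}
Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp.\ 85--103. Plenum Press (1972)

\bibitem{livanos2022}
Livanos, V., Mehta, R., Murhekar, A.: (Almost) envy-free, proportional and efficient allocations of an indivisible mixed manna. arXiv:2202.02672 (2022)

\bibitem{mahabadi2026}
Mahabadi, S., Ramakrishnan, P., Tarnawski, J.: Pareto inefficiency of EFX. arXiv:2610.29201 (2026)

\bibitem{pazner1978}
Pazner, E.A., Schmeidler, D.: Egalitarian equivalent allocations: A new concept of economic equity. Quarterly Journal of Economics 92(4), 671--687 (1978)

\bibitem{plaut2020}
Plaut, B., Roughgarden, T.: Almost envy-freeness with general valuations. SIAM Journal on Discrete Mathematics 34(2), 1039--1068 (2020)

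\bibitem{teh2026}
Teh, N.: Weighted fair division of indivisible mixed manna. arXiv:2609.01580 (2026)

\bibitem{viswanathan2023}
Viswanathan, V., Zick, Y.: Yankee Swap: A fast and simple fair allocation mechanism for matroid rank valuations. In: Proceedings of AAMAS 2023 (2023)

\end{thebibliography}

\end{document}
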